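\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Strategyproof Kernel Ridge Regression\\ via Determinantal Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents has a public feature vector and a private label, and wants the fitted
model to predict her own label well. A regression rule is strategyproof if no agent can
profit from a false report. With $d$ parameters, such rules are known to approximate least
squares within a factor $d+1$ and no better, a bound that is of no use for kernel methods.
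We determine the optimal factor for ridge regression in any dimension, up to absolute
constants, as a function of the spectrum. For randomized rules it is one plus the
\emph{h-index} of the singular values: the largest $k$ such that $k$ singular values are at
least $k\sqrt\lambda$. This can be far below the statistical dimension. For deterministic
rules the threshold $k\sqrt\lambda$ becomes $\sqrt{k\lambda}$, so randomization can give a
quadratic improvement. For example, if a unit-norm predictor for a bounded kernel has mean
squared error $\eps$, then the best error that a strategyproof rule can guarantee is
$\Theta(\eps^{2/3})$ with randomization and $\Theta(\eps^{1/2})$ without it. Our randomized
rule interpolates a determinantal sample of the agents and takes polynomial time.
\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times d}$ have rows $x_i^\top$, let $y\in\R^n$ and let $\lambda>0$. Ridge
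regression minimizes
\[
F(w)=\|Xw-y\|^2+\lambda\|w\|^2 .
\]
With $K=XX^\top$, the minimizer and the minimum are
\[
w^*=(X^\top X+\lambda I)^{-1}X^\top y,\qquad F^*=y^\top(I+K/\lambda)^{-1}y .
\]
None of our bounds depends on $d$. They cover features in a Hilbert space, by taking
coordinates in the span of the $x_i$.

We study this problem when the labels come from interested parties, in the model of
\cite{perote,dekel,chen}. The matrix $X$ is public, and only agent $i$ knows $y_i$. Her cost
is a \emph{single-peaked} function of the prediction $x_i^\top w$: it is uniquely minimized at
$y_i$ and is monotone on each side. A \emph{mechanism} knows $X$ and $\lambda$, collects
reported labels and returns $w$. There are no payments.

A deterministic mechanism is \emph{strategyproof} if no agent can lower her cost by
misreporting, whatever her single-peaked cost and the other reports. It is \emph{group
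strategyproof} if no coalition has a joint misreport that helps one member and hurts none. A
randomized mechanism is \emph{universally} (group) strategyproof if it is a fixed lottery over
deterministic mechanisms with that property. A weaker requirement is \emph{truthfulness in
expectation}: the true report minimizes $\E(x_i^\top w-y_i)^2$. A mechanism has \emph{ratio}
$\rho$ if $\E F(w)\le\rho F^*$ for every $y$.

Ridge regression is not strategyproof, because an agent gains by exaggerating. For
$\lambda=0$, Chen et al.~\cite{chen} asked how much accuracy must be given up, and Huang et
al.~\cite{huang} recently showed that the optimal ratio is $d+1$, with or without
randomization. This leaves the question open for kernel and overparameterized models, whose
capacity is controlled by $\lambda$ and not by $d$.

One might expect $d$ to be replaced by the statistical dimension
$d_\lambda=\tr(K(K+\lambda I)^{-1})$. The answer turns out to be smaller. Let
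$s_1\ge s_2\ge\cdots$ be the singular values of $X/\sqrt\lambda$, extended by zeros, put
$s_0=\infty$, and define
\begin{equation}\label{eq:index}
h_\lambda=\max\{k\ge0:\ s_k\ge k\},\qquad g_\lambda=\max\{k\ge0:\ s_k^2\ge k\}.
\end{equation}
These are the h-indices of the singular values and of their squares, and
$h_\lambda\le g_\lambda\le2d_\lambda$. We prove that, in the worst case over designs with any
given spectrum, the optimal ratio is
\[
\Theta(h_\lambda+1)\ \text{ for randomized mechanisms},\qquad
\Theta(g_\lambda+1)\ \text{ for deterministic mechanisms}.
\]
Both indices tend to the rank of $X$ as $\lambda\to0$, but in general they separate. If
$s_1=\dots=s_d=s$ for an integer $s$ with $1\le s^2\le d$, then $h_\lambda=s$ and
$g_\lambda=s^2$, while $d_\lambda\ge d/2$ may be arbitrarily large.

Our randomized mechanism satisfies some agents completely and ignores the rest. Write $X_S$
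and $y_S$ for the rows indexed by $S\subseteq\{1,\dots,n\}$. Given a positive definite matrix
$C$, \emph{determinantal interpolation} draws a set of any size and fits it exactly:
\begin{equation}\label{eq:dpp}
\Pr(S)\propto\det(X_SCX_S^\top),\qquad w_S=CX_S^\top(X_SCX_S^\top)^{-1}y_S .
\end{equation}
The empty set has weight $1$, and $w_\emptyset=0$. Incentives are easy to verify for this
procedure. The difficulty is accuracy, since exact interpolation can greatly amplify the part
of $y$ that the model does not explain. We overcome it by drawing $C$ itself from a suitable
distribution. Table~\ref{tab:rates} compares the resulting bounds with those available before.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
 & Ratio & Error if $\|x_i\|\le1$ & Error if $\mu_j\le j^{-\alpha}$\\ \hline
from \cite{dekel,huang} & $d+1$ (for $\lambda=0$) & $O(\eps^{1/2})$
  & $O(\eps^{(\alpha-1)/\alpha})$, $\alpha>1$\\
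Deterministic, this paper & $\Theta(g_\lambda+1)$ & $\Theta(\eps^{1/2})$
  & $\Theta(\eps^{\alpha/(\alpha+1)})$\\
Randomized, this paper & $\Theta(h_\lambda+1)$ & $\Theta(\eps^{2/3})$
  & $\Theta(\eps^{(\alpha+1)/(\alpha+2)})$
\end{tabular}
\caption{Guarantees of strategyproof mechanisms. The last two columns give the mean squared
error when some predictor of norm at most $1$ has error at most $\eps$. The $\mu_j$ are the
eigenvalues of $K/n$. See Section~\ref{sec:examples}.}
\label{tab:rates}
\end{table}

\subsection{Related work}

Strategyproof regression was introduced by Perote and Perote-Pe\~na \cite{perote} and by
Dekel, Fischer and Procaccia \cite{dekel}. The latter showed that minimizing the absolute loss
over any convex class is group strategyproof. Chen et al.~\cite{chen} extended this to
weighted and regularized absolute loss, and proved a lower bound of $2$ on the ratio for least
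squares. Our deterministic mechanism belongs to their family. Balkanski and Zhu
\cite{balkanski} studied one-parameter regression when the mechanism receives advice.

The closest work is that of Huang et al.~\cite{huang}. They attain the ratio $d+1$ with a
deterministic group strategyproof mechanism, and show that neither universal strategyproofness
nor truthfulness in expectation allows a better one. They also obtain a ratio below $2$ when
truthfulness is required only for expected \emph{absolute} cost, a notion that we do not
consider. To our knowledge, no tight bounds were known for regularized or kernel regression.

On the technical side, Derezi\'nski and Warmuth \cite{dw17} showed that interpolating $d$
volume-sampled points costs at most a factor $d+1$ in expected squared loss.
Lemma~\ref{lem:moments}(c) below is a regularized, directional version of their bound. The
technique of controlling a subsampled estimator through a semidefinite bound on an expected
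inverse, under a regularized determinantal distribution, is from \cite{dw18}, which obtains
guarantees in terms of $d_\lambda$ for mean-zero noise. Parts (a) and (b) of
Lemma~\ref{lem:moments} are known \cite{mutny,dkm}, and we include their short proofs.
Determinantal samples adapted to the matrix being reconstructed are standard in column subset
selection \cite{guruswami}. Our algorithm uses matrix multiplicative weights
\cite{tsuda,arora}. Our lower bounds embed a version of the division problem of Sprumont
\cite{sprumont}, and use the familiar envelope inequality \cite{myerson} and the interval
structure of strategyproof rules \cite{moulin}.

\subsection{Main results}

Our results are of two kinds.
\begin{enumerate}
\item \textbf{Approximation}: upper and lower bounds that match up to absolute constants for
every spectrum, for both randomized and deterministic mechanisms.
\item \textbf{Computation}: a construction of the randomized mechanism whose running time
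depends only on the number of agents.
\end{enumerate}

The central step is an average-case bound. If the labels come from a known distribution, then
a single matrix $C$ works in \eqref{eq:dpp}.

\begin{theorem}\label{thm:average}
Fix $X$ and $\lambda>0$, and let $t=h_\lambda+1$. Let $y$ be any random vector with
$\E F^*=1$, and put
\[
C=t\,(X^\top X+\lambda I)^{-1}+\E[w^*w^{*\top}].
\]
If $S$ is drawn from \eqref{eq:dpp} independently of $y$, then $\E[F(w_S)-F^*]\le14t$.
\end{theorem}

By duality, a mixture of such procedures works for all labels at once. This gives the first
part of the next theorem.

\begin{theorem}\label{thm:upper}
For every $X$ and $\lambda>0$ there are
\begin{enumerate}
\item a universally group strategyproof mechanism with ratio $16(h_\lambda+1)$;
\item a deterministic group strategyproof mechanism with ratio $10(g_\lambda+1)$.
\end{enumerate}
\end{theorem}

The matching lower bounds use only misreports by single agents. They hold even if the
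mechanism is told an upper bound $c$ on $F^*$ and is not charged for the norm of its output.

\begin{theorem}\label{thm:lower}
Fix $\lambda>0$, integers $n>d\ge1$ and numbers $s_1\ge\dots\ge s_d>0$. For each statement
below there is $X\in\R^{n\times d}$ such that $X/\sqrt\lambda$ has these singular values and
the statement holds for every $c>0$.
\begin{enumerate}
\item For every mechanism that is truthful in expectation, some $y$ has $F^*\le c$ and
\[
\E\|Xw-y\|^2\ge\tfrac1{30}(h_\lambda+1)\,c .
\]
\item For every deterministic strategyproof mechanism, some $y$ has $F^*\le c$ and
\[
\|Xw-y\|^2\ge\tfrac13(g_\lambda+1)\,c .
\]
\end{enumerate}
\end{theorem}

The lottery in Theorem~\ref{thm:upper} can be found efficiently. We count real arithmetic
operations, charging $O(n^3)$ for a symmetric eigendecomposition.

\begin{theorem}\label{thm:algorithm}
Given $K$ and $\lambda$, one can compute in expected time $O(n^4\log 2n)$ a list of
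$O(n\log 2n)$ deterministic group strategyproof mechanisms, each linear in the reports, such
that the uniform lottery over the list has ratio $16(h_\lambda+1)$.
\end{theorem}

Section~\ref{sec:guarantees} proves Theorems~\ref{thm:average}--\ref{thm:lower}, and
Section~\ref{sec:algorithms} proves Theorem~\ref{thm:algorithm}. Section~\ref{sec:examples}
derives the rates in Table~\ref{tab:rates}, and Section~\ref{sec:conclusions} lists what
remains open.

\section{Approximation guarantees}\label{sec:guarantees}

Replacing $X$ by $X/\sqrt\lambda$ and $w$ by $\sqrt\lambda\,w$ changes neither the predictions
nor $F$. In this section and the next we therefore take $\lambda=1$, and write
\[
Z=X^\top X+I,\qquad J=(I+K)^{1/2},\qquad z=J^{-1}y,\qquad r=y-Xw^* .
\]
Then
\begin{equation}\label{eq:basic}
F^*=\|z\|^2=\|r\|^2+\|w^*\|^2,\qquad Z^{1/2}w^*=X^\top z,\qquad
F(w)-F^*=\|Z^{1/2}(w-w^*)\|^2 .
\end{equation}
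The middle identity follows from $Z^{-1/2}X^\top=X^\top J^{-1}$.

\subsection{Proof of Theorem \ref{thm:average}}

We begin with the moments of minimum-norm interpolation on a determinantal sample. The
superscript $+$ denotes the pseudoinverse.

\begin{lemma}\label{lem:moments}
Let $\Psi\in\R^{n\times d}$, $r\in\R^n$ and $N=(I+\Psi^\top\Psi)^{-1}$. Draw $S$ with
probability proportional to $\det(\Psi_S\Psi_S^\top)$. Let $Q_S$ be the orthogonal projector
onto $\ker\Psi_S$, and let $a_S=\Psi_S^+r_S$. Then
\[
\text{\rm(a)}\ \ \E Q_S=N,\qquad
\text{\rm(b)}\ \ \E\|a_S\|^2\le\|r\|^2,\qquad
\text{\rm(c)}\ \ \E[a_Sa_S^\top]\preceq\|r\|^2N .
\]
\end{lemma}

\begin{proof}
For any matrix $A$, expansion in principal minors gives
\begin{equation}\label{eq:minors}
\sum_S\det(A_SA_S^\top)=\det(I+AA^\top)=\det(I+A^\top A).
\end{equation}
Append a row $v^\top$ to $A$, apply \eqref{eq:minors} again, and subtract. On the left, only
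the sets containing the new row remain. Adding a row multiplies a Gram determinant by the
squared distance of that row from the span of the others. Hence, with $P_S$ the orthogonal
projector onto $\ker A_S$,
\begin{equation}\label{eq:minors2}
\sum_S\det(A_SA_S^\top)\,\|P_Sv\|^2=\det(I+A^\top A)\;v^\top(I+A^\top A)^{-1}v .
\end{equation}
Taking $A=\Psi$ proves (a).

Now take $A=[\Psi\ \ r]$ and put $q=\|r\|^2-r^\top\Psi N\Psi^\top r$. The Schur complement of
the leading block of $I+A^\top A$ is $1+q$. So for $v\in\R^d$ and $v'=(v,0)$,
\[
\det(I+A^\top A)=(1+q)\det(I+\Psi^\top\Psi),\qquad
v'^\top(I+A^\top A)^{-1}v'=v^\top Nv+\frac{(v^\top N\Psi^\top r)^2}{1+q}.
\]
Suppose that $S$ has positive probability, so that the rows of $\Psi_S$ are independent. Then
$\ker A_S$ is the orthogonal sum of $\ker\Psi_S\times\{0\}$ and the line through $(a_S,-1)$.
This and the matrix determinant lemma give
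\[
\|P_Sv'\|^2=\|Q_Sv\|^2+\frac{(v^\top a_S)^2}{1+\|a_S\|^2},\qquad
\det(A_SA_S^\top)=(1+\|a_S\|^2)\det(\Psi_S\Psi_S^\top).
\]
All other sets contribute nonnegative terms to \eqref{eq:minors} and \eqref{eq:minors2}, and
we drop them. Equation \eqref{eq:minors} then gives $\E\|a_S\|^2\le q\le\|r\|^2$, which is
(b). Equation \eqref{eq:minors2} gives
\[
\E\big[(1+\|a_S\|^2)\|Q_Sv\|^2+(v^\top a_S)^2\big]\le(1+q)\,v^\top Nv+(v^\top N\Psi^\top r)^2 .
\]
By (a), the first term on the left has expectation at least $v^\top Nv$. By Cauchy--Schwarz,
\[
\E(v^\top a_S)^2\le q\,v^\top Nv+(v^\top Nv)(r^\top\Psi N\Psi^\top r)=\|r\|^2\,v^\top Nv ,
\]
which is (c).
\end{proof}

\paragraph{Splitting the error.}
Let $\theta=Z^{1/2}w^*=X^\top z$, and recall that $\E\|z\|^2=1$. Define
\[
\Sigma=\E[\theta\theta^\top],\qquad G=Z^{1/2}CZ^{1/2}=tI+\Sigma,\qquad
R=G^{-1/2}\Sigma G^{-1/2}.
\]
Since $R=\Sigma(tI+\Sigma)^{-1}$,
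\begin{equation}\label{eq:R}
0\preceq R\preceq I\qquad\text{and}\qquad tR\preceq\Sigma .
\end{equation}
Put $\Psi=XZ^{-1/2}G^{1/2}$. Then $\Psi\Psi^\top=XCX^\top$, so $S$ is distributed as in
Lemma~\ref{lem:moments}. Also $Z^{1/2}w_S=G^{1/2}\Psi_S^+y_S$ and
$y=\Psi G^{-1/2}\theta+r$. Using $\Psi_S^+\Psi_S=I-Q_S$, we obtain
\[
Z^{1/2}(w_S-w^*)=G^{1/2}(a_S-b_S),\qquad\text{where } b_S=Q_SG^{-1/2}\theta .
\]
By \eqref{eq:basic}, $F(w_S)-F^*\le2a_S^\top Ga_S+2b_S^\top Gb_S$. We bound both terms using
the quantity $D=\tr(\Sigma N)$.

For the first term, condition on $y$ and apply parts (b) and (c) of the lemma:
\[
\E[a_S^\top Ga_S]=t\,\E\|a_S\|^2+\E[a_S^\top\Sigma a_S]\le(t+D)\,\E\|r\|^2\le t+D .
\]
For the second term, condition on $S$, so that $\E[b_Sb_S^\top\mid S]=Q_SRQ_S$. The two
inequalities in \eqref{eq:R} and part (a) give
\[
\E[b_S^\top Gb_S]=\E\big[t\tr(RQ_S)+\tr(\Sigma Q_SRQ_S)\big]\le2\,\E\tr(\Sigma Q_S)=2D .
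\]
Thus $\E[F(w_S)-F^*]\le2t+6D$, and it remains to show that $D\le2t$.

\paragraph{Bounding $D$.}
Let $B=Z^{-1/2}X^\top XZ^{-1/2}=I-Z^{-1}$, and let $M=G^{1/2}NG^{1/2}=(B+G^{-1})^{-1}$. Then
$D=\tr(RM)$. For all vectors $u$ and $v$,
\begin{align*}
2u^\top v-u^\top M^{-1}u
&=(2u^\top Bv-u^\top Bu)+(2u^\top Z^{-1}v-u^\top G^{-1}u)\\
&\le v^\top Bv+v^\top Z^{-1}GZ^{-1}v .
\end{align*}
Taking $u=Mv$ shows that $M\preceq I+tZ^{-2}+Z^{-1}\Sigma Z^{-1}$. By \eqref{eq:R},
\[
D\le\tr R+2\tr(\Sigma Z^{-2})=\tr R+2\,\E\|Z^{-1}X^\top z\|^2\le\tr R+\tfrac12 ,
\]
because the singular values of $Z^{-1}X^\top$ are $s_j/(1+s_j^2)\le\frac12$.

Let $P$ be the orthogonal projector onto the top $h_\lambda=t-1$ right singular vectors of
$X$. Definition \eqref{eq:index} gives $s_t<t$. Using $R\preceq I$ on the range of $P$ and
$tR\preceq\Sigma$ on its complement,
\[
\tr R\le\tr P+\frac1t\,\E\|(I-P)X^\top z\|^2\le t-1+\frac{s_t^2}{t}\le2t-1 .
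\]
Hence $D\le2t$, which proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

\subsubsection{Proof of Part 1}

Call a linear map $y\mapsto Wy$ an \emph{interpolation rule} if there is a set $S$ such that
$Wy$ depends only on $y_S$, and $X_SWy=y_S$ for all $y$. For fixed $C$ and $S$, the map
$y\mapsto w_S$ in \eqref{eq:dpp} is such a rule. We denote its matrix by $W_{C,S}$.

Every interpolation rule is group strategyproof. If a coalition member in $S$ misreports, her
prediction moves off her peak and she is strictly worse off. If no member in $S$ misreports,
the output does not change.

To a rule $W$ associate the positive semidefinite $n\times n$ matrix
\[
\Lambda(W)=(Z^{1/2}WJ-X^\top)^\top(Z^{1/2}WJ-X^\top).
\]
By \eqref{eq:basic}, $F(Wy)-F^*=z^\top\Lambda(W)z$ and $F^*=\|z\|^2$. So a lottery with
$\E\Lambda(W)\preceq15tI$ has ratio $1+15t\le16t$, where again $t=h_\lambda+1$.

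Let $\Omega\succeq0$ have trace $1$. Apply Theorem~\ref{thm:average} to $y=Jz$, where $z$ is a
centered Gaussian vector with covariance $\Omega$. This gives
\begin{equation}\label{eq:oracle}
\E_S\tr\big(\Omega\,\Lambda(W_{C,S})\big)\le14t\qquad\text{for}\qquad
C=C(\Omega)=Z^{-1/2}(tI+X^\top\Omega X)Z^{-1/2}.
\end{equation}
Suppose that the convex hull of the matrices $\Lambda(W)$, over all interpolation rules, is
disjoint from the open convex set $\{A:A\prec15tI\}$ of symmetric matrices. Then some nonzero
symmetric $\Omega$ satisfies $\tr(\Omega\Lambda(W))\ge\tr(\Omega A)$ for all $W$ and all
$A\prec15tI$. The right side is bounded above only if $\Omega\succeq0$. After normalizing the
trace of $\Omega$ to $1$, we get $\tr(\Omega\Lambda(W))\ge15t$ for all $W$, contradicting
\eqref{eq:oracle}. Therefore some finite lottery over interpolation rules has
$\E\Lambda(W)\prec15tI$.\qed

\subsubsection{Proof of Part 2}

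We use Theorem~1 of \cite{chen}, which states the following. Fix positive weights $\omega_i$
and a convex function $\phi$, all independent of the reports. The mechanism that minimizes
$\sum_i\omega_i|x_i^\top w-y_i|+\phi(w)$, breaking ties by minimizing a fixed strictly convex
function, is group strategyproof.

Let $k=g_\lambda$ and $\gamma=\sqrt{k+1}$, so that $s_{k+1}<\gamma$. Let $\Pi$ be the
orthogonal projector onto the top $k$ left singular vectors of $X$, and put
$\omega_i=\sqrt{\Pi_{ii}+1/n}$. Then $\sum_i\omega_i^2=\gamma^2$. Our mechanism returns the
minimizer $w$ of
\[
V(w)=\sum_i\omega_i|x_i^\top w-y_i|+\gamma\|w\|
\]
with the least value of $\|w\|^2$. By Cauchy--Schwarz,
\[
V(w)\le V(w^*)\le\gamma(\|r\|+\|w^*\|)\le\gamma\sqrt{2F^*}.
\]
In particular $\|w\|^2\le2F^*$. Now decompose
\[
Xw-y=\Pi(Xw-y)+(I-\Pi)Xw-(I-\Pi)y .
\]
Column $i$ of $\Pi$ has norm $\sqrt{\Pi_{ii}}\le\omega_i$, and the operator norm of $(I-\Pi)X$
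is at most $\gamma$. So the norms of the first two terms add up to at most $V(w)$. For the
third term, $\|(I-\Pi)y\|^2\le(1+s_{k+1}^2)F^*\le2\gamma^2F^*$. Hence
$\|Xw-y\|\le2\gamma\sqrt{2F^*}$, and
\[
F(w)\le(8\gamma^2+2)F^*\le10(g_\lambda+1)F^*. \qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:lower}}

For $0\le k\le d$, let $m=k+1$. Let $U\in\R^{n\times d}$ have orthonormal columns, chosen as
follows. The first $k$ columns span the vectors that are supported on $\{1,\dots,m\}$ and sum
to zero. The remaining columns are the standard basis vectors $e_{m+1},\dots,e_{d+1}$. Set
$X=U\diag(s_1,\dots,s_d)$.

Give label $0$ to every agent after the first $m$, and regard $y$ as a vector in $\R^m$. For
any output $w$, the predictions $\hat y_i=x_i^\top w$ satisfy $\sum_{i\le m}\hat y_i=0$.
Splitting $y$ into its constant and zero-sum parts gives
\begin{equation}\label{eq:Fstar}
F^*\le\frac{(\sum_iy_i)^2}{m}+\frac{\|y\|^2}{1+s_k^2}.
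\end{equation}

\subsubsection{Proof of Part 1}

If the labels sum to $a$, then sharing the discrepancy equally costs $a^2/m$. The next lemma
shows that a truthful mechanism sometimes pays $\Omega(a^2)$, even for labels of moderate norm.

\begin{lemma}\label{lem:zerosum}
Suppose that a mechanism maps each $y\in\R^m$ to a random $\hat y\in\R^m$ with
$\sum_i\hat y_i=0$, and is truthful in expectation. For every $a>0$ there is $y$ with
\[
\Big|\sum_iy_i\Big|\le a,\qquad\|y\|^2\le2ma^2,\qquad\E\|\hat y-y\|^2\ge a^2/6 .
\]
\end{lemma}

\begin{proof}
For $m=1$, take $y=a$. Let $m\ge2$ and suppose that no such $y$ exists. Take an integer
$T\ge2$, and rescale labels and predictions so that $a=T$. For $1\le j\le T$, define
\[
\Delta_j=\Big\{y\in\mathbb Z^m:\ y_i\ge-T\text{ for all }i,\ \sum_iy_i=j\Big\},\qquad
\chi(y)=\max\Big\{0,\ 1-\frac{\|y\|^2}{2mT^2}\Big\}.
\]
The function $\chi$ is Lipschitz with constant $\sqrt{2/m}/T\le1/T$. Let
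$u_i(y)=\E(y_i-\hat y_i)^2$ be the cost of agent $i$ under truthful reports $y$. By
assumption,
\begin{equation}\label{eq:assume}
\sum_iu_i(y)<T^2/6\qquad\text{whenever } y\in\Delta_j\text{ and }\chi(y)>0 .
\end{equation}
Fix such a $y$. An agent whose label is $y_i-1$ could report $y_i$, so
\[
u_i(y-e_i)\le\E(y_i-1-\hat y_i)^2=u_i(y)-2\,\E(y_i-\hat y_i)+1,
\]
where $\hat y$ is the output on $y$. In particular, $u_i(y-e_i)$ is finite. Summing over $i$
gives
\[
2j-m\le\sum_i\big(u_i(y)-u_i(y-e_i)\big).
\]Multiply by $\chi(y)$ and sum over all such $y$ and $j$. Since
$\Delta_j+e_i\subseteq\Delta_{j+1}$ and $u_i\ge0$, we may regroup the right side and drop some
nonpositive terms. Omitting terms with coefficient zero, we get
\[
\sum_{j=1}^T(2j-m)\sum_{y\in\Delta_j}\chi(y)
\le\sum_{y\in\Delta_T}\chi(y)\sum_iu_i(y)
+\sum_{j=1}^{T-1}\sum_{y\in\Delta_j}\sum_i\big(\chi(y)-\chi(y+e_i)\big)u_i(y).
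\]
Each coefficient $\chi(y)-\chi(y+e_i)$ is at most $1/T$, and is positive only if $\chi(y)>0$.
Also $|\Delta_j|\le|\Delta_T|$. By \eqref{eq:assume}, the right side is at most
$T^2|\Delta_T|/3$. Therefore
\begin{equation}\label{eq:sum}
\sum_{j=1}^T2j\sum_{y\in\Delta_j}\chi(y)\le\Big(\frac{T^2}3+mT\Big)|\Delta_T| .
\end{equation}

We now bound the left side from below. The shift $p_i=y_i+T$ identifies $\Delta_j$ with the
nonnegative integer vectors of sum $\ell=mT+j$. Thus $|\Delta_j|=\binom{\ell+m-1}{m-1}$, and
for $j\ge2$ we have $|\Delta_j|/|\Delta_{j-1}|=1+(m-1)/\ell\le e^{1/T}$. It follows that
\[
|\Delta_j|\ge e^{j/T-1}|\Delta_T| .
\]
The sum of $\binom{p_i}2$ over $\Delta_j$ is $\binom{\ell+m-1}{m+1}$, so its average is
$\ell(\ell-1)/(m(m+1))$. The average of $\|y\|^2$ over $\Delta_j$ is therefore
\[
\frac{2\ell(\ell-1)}{m+1}+\ell-2T\ell+mT^2\le mT^2+(m+1)T,
\]
where we used $\ell\le(m+1)T$. So the average of $\chi$ over $\Delta_j$ is at least
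$\frac12-\frac1T$. Substitute these bounds into \eqref{eq:sum}, divide by $T^2|\Delta_T|$ and
let $T\to\infty$. The result is
\[
\frac1e=\int_0^1\xi\,e^{\xi-1}\,d\xi\le\frac13,
\]
which is false.
\end{proof}

Take $k=h_\lambda$. Then $1+s_k^2\ge1+k^2\ge m^2/2$. For the vector $y$ given by the lemma,
\eqref{eq:Fstar} yields $F^*\le5a^2/m$. Choosing $a^2=cm/5$ gives $F^*\le c$ and
$\E\|Xw-y\|^2\ge cm/30$.\qed

\subsubsection{Proof of Part 2}

Take $k=g_\lambda$, so that $1+s_k^2\ge m$, and let $a=\sqrt{cm/3}$. Suppose that the first $m$
agents all report $\eta>0$. Their predictions sum to zero, so some agent $i$ receives a
prediction $\hat y_i\le0$.

No other report can raise her prediction while the remaining reports stay fixed. Indeed,
suppose that some report gave her $v>\hat y_i$. Let her true label be $\eta$, and let her cost
at a prediction $\xi$ be $b\max\{\eta-\xi,0\}+\max\{\xi-\eta,0\}$. For large $b$ she strictly
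prefers $v$ to $\hat y_i$, contradicting strategyproofness.

Now let $y$ have $y_i=a$ and its other $m-1$ entries equal to $\eta$. Agent $i$ receives a
prediction of at most $0$, so $\|Xw-y\|^2\ge a^2=cm/3$. By \eqref{eq:Fstar},
\[
F^*\le\frac{(a+m\eta)^2+a^2+m\eta^2}{m}.
\]
This tends to $2c/3$ as $\eta\to0$, so it is at most $c$ for small enough $\eta$.\qed

\section{Algorithms}\label{sec:algorithms}

The separation argument in the proof of Theorem~\ref{thm:upper} does not produce the lottery.
Algorithm~\ref{alg:lottery} builds it one rule at a time, using \eqref{eq:oracle} to answer an
adversary that runs matrix multiplicative weights. The adversary's matrix is mixed with a
multiple of the identity, and sampled rules that do badly against the mixture are rejected.
This bounds the norm of each accepted $\Lambda(W)$, and keeps the number of rounds independent
of the condition number. No labels are used, so the lottery can be published before any are
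requested.

\begin{algorithm}[h]
\caption{InterpolationLottery$(X)$, for $\lambda=1$}\label{alg:lottery}
\begin{algorithmic}[1]
\STATE $t\leftarrow h_\lambda+1$,\quad $\delta\leftarrow1/100$,\quad
  $\tau\leftarrow14(1+\delta)t$,\quad $\beta\leftarrow n\tau/\delta$
\STATE $T\leftarrow\lceil n\ln(2n)/\delta^3\rceil$,\quad $\Gamma\leftarrow0\in\R^{n\times n}$
\FOR{$j=1,\dots,T$}
\STATE $\Omega\leftarrow(1-\delta)\,e^\Gamma/\tr e^\Gamma+\delta I/n$,\quad
  $C\leftarrow C(\Omega)$ as in \eqref{eq:oracle}
\REPEAT
\STATE draw $S$ with probability proportional to $\det(X_SCX_S^\top)$
\UNTIL{$\tr(\Omega\,\Lambda(W_{C,S}))\le\tau$}
\STATE $W_j\leftarrow W_{C,S}$,\quad $\Gamma\leftarrow\Gamma+\delta\Lambda(W_j)/\beta$
\ENDFOR
\RETURN the uniform lottery over $W_1,\dots,W_T$
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem \ref{thm:algorithm}}

Each $W_j$ is an interpolation rule, and so is group strategyproof. Write
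$\Lambda_j=\Lambda(W_j)$. With $\Gamma$ as at the start of round $j$, the acceptance test
implies
\[
\tr\Lambda_j\le\beta\qquad\text{and}\qquad
\frac{\tr(e^\Gamma\Lambda_j)}{\tr e^\Gamma}\le\frac\tau{1-\delta}.
\]
The first bound gives $0\preceq\Lambda_j/\beta\preceq I$. By convexity of the exponential,
$e^{\delta\Lambda_j/\beta}\preceq I+(e^\delta-1)\Lambda_j/\beta$. Now use
$e^\delta-1\le\delta(1+\delta)$ and the Golden--Thompson inequality
$\tr e^{A+A'}\le\tr(e^Ae^{A'})$, which holds for all symmetric $A,A'$. We get
\[
\tr e^{\Gamma+\delta\Lambda_j/\beta}\le
\Big(1+\frac{\delta(1+\delta)\tau}{(1-\delta)\beta}\Big)\tr e^\Gamma .
\]
Initially $\tr e^\Gamma=n$, and the largest eigenvalue of $\Gamma$ is at most
$\ln\tr e^\Gamma$. Hence the largest eigenvalue of $\frac1T\sum_j\Lambda_j$ is at most
\[
\frac{\beta\ln n}{\delta T}+\frac{1+\delta}{1-\delta}\,\tau
\le\Big(\delta+\frac{1+\delta}{1-\delta}\Big)\tau<15t .
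\]
As in the proof of Theorem~\ref{thm:upper}, the ratio is at most $16t$. This holds for every
list that the algorithm can return.

For the running time, first factor $K=XX^\top$ with $d\le n$. By \eqref{eq:oracle} and
Markov's inequality, each draw is accepted with probability at least $\delta/(1+\delta)$. The
set $S$ is a determinantal point process on $n$ points, which can be sampled exactly in
$O(n^3)$ operations \cite{poulson}. Every other step also takes $O(n^3)$ operations. The
expected total is $O(Tn^3)=O(n^4\log2n)$.\qed

\section{Examples}\label{sec:examples}

We now translate the bounds into rates for learning over the unit ball of a kernel space. Let
$\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K/n$. Call $y$ \emph{$\eps$-realizable} if
$\frac1n\|Xv-y\|^2\le\eps$ for some $v$ with $\|v\|\le1$. For a family of designs, the
\emph{minimax error} is
\[
\sup_X\ \inf_{\text{mechanisms}}\ \sup_{y\ \eps\text{-realizable}}\ \tfrac1n\,\E\|Xw-y\|^2 ,
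\]
where the mechanism may depend on $X$ and $\eps$. Without incentive constraints it is at most
$\eps$.

\begin{corollary}\label{cor:rates}
Let $\alpha>0$ and $0<\eps\le1$, and consider all designs, of any size, with
$\mu_j\le j^{-\alpha}$ for every $j$. The minimax error is
\begin{itemize}
\item $\Theta(\eps^{(\alpha+1)/(\alpha+2)})$ for universally group strategyproof mechanisms,
and also for mechanisms that are truthful in expectation;
\item $\Theta(\eps^{\alpha/(\alpha+1)})$ for deterministic (group) strategyproof mechanisms.
\end{itemize}
The constants are absolute. For the designs with $\|x_i\|\le1$ for every $i$, the same holds
with $\alpha=1$.
\end{corollary}

\begin{proof}
Set $\lambda=n\eps$, so that $s_j^2=\mu_j/\eps$. Then $h_\lambda\le\eps^{-1/(\alpha+2)}$ and
$g_\lambda\le\eps^{-1/(\alpha+1)}$. Every $\eps$-realizable $y$ has $F^*\le2n\eps$, so
Theorem~\ref{thm:upper} gives the upper bounds. If all $\|x_i\|\le1$, then $\sum_j\mu_j\le1$
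and hence $\mu_j\le1/j$.

For the randomized lower bound, take $d=\lfloor\eps^{-1/(\alpha+2)}\rfloor$, $n=d+1$ and
$\mu_1=\dots=\mu_d=d^{-\alpha}$. Then $h_\lambda=d$. Apply Part 1 of Theorem~\ref{thm:lower}
with $c=n\eps$. The resulting $y$ is $\eps$-realizable with $v=w^*$, and the error is at least
$(d+1)\eps/30$. For the deterministic bound, take $d=\lfloor\eps^{-1/(\alpha+1)}\rfloor$
instead, so that $g_\lambda=d$, and apply Part 2. When $\alpha=1$, the designs constructed in
that theorem have $K=\frac nd(I-\frac1n\mathbf 1\mathbf 1^\top)$, so all $\|x_i\|=1$.
\end{proof}

For comparison, the first row of Table~\ref{tab:rates} records what follows directly from
earlier work. Running the mechanism of \cite{huang} on the top $k$ principal components gives
error at most $2(k+1)(\eps+\mu_{k+1})$. For $\alpha>1$ the best $k$ gives
$O(\eps^{(\alpha-1)/\alpha})$, and for $\alpha\le1$ this bound does not tend to zero with
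$\eps$. If all $\|x_i\|\le1$, one can instead minimize the absolute loss over the unit ball, as
in \cite{dekel}. The differences $|x_i^\top(w-v)|$ are then at most $2$ and have mean at most
$2\sqrt\eps$, which gives error $O(\eps^{1/2})$. Corollary~\ref{cor:rates} shows that
randomization is necessary and sufficient to improve on this last rate.

\section{Conclusions}\label{sec:conclusions}

In ridge regression, the worst-case cost of strategyproofness is governed by the h-index of the
singular values if the mechanism may randomize, and by the h-index of their squares if it may
not. Our bounds are tight for each spectrum, but only up to constants, and a particular design
can be easier than the worst one with its spectrum. We have not determined the optimal ratio
for each individual kernel matrix, nor whether the bound $O(h_\lambda+1)$ persists when an
agent controls several labels.

\end{document}
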